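\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ECE}{\textup{TL-ECE}}
\newcommand{\MCE}{\textup{TL-MCE}}
\newcommand{\CW}{\textup{CW-ECE}}

\title{Top-label calibration guarantees\\ by holding out one bin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-label histogram binning uses one dataset both to place its bins and to estimate the accuracy inside them. Gupta and Ramdas showed that it is nevertheless calibrated for every data distribution. Their proof reduces to a binary theorem, which rests on conditional densities and the Markov property of order statistics. We give a direct proof that needs none of these. If the points averaged in a bin are deleted, the bin becomes a gap between two consecutive remaining points. Each bin can therefore be analyzed as though the sample had been split, and one binomial computation gives the law of its estimate. The marginal, conditional and expected-calibration-error (ECE) guarantees follow, with the original constants or better ones. The proof also removes the $\log(n/k)$ term from the high-probability ECE bound, and does not require different bins to have different outputs.
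\end{abstract}

\section{Introduction}

A classifier that reads a handwritten digit and reports ``seven, with probability $0.9$'' makes a claim that can be audited. Of the images that receive this report, about nine in ten should be sevens. To formalize this, let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$, where $[L]=\{1,\dots,L\}$. Let $c:\mathcal X\to[L]$ predict a label and let $h:\mathcal X\to[0,1]$ attach a probability to it. \citet{gr22} call the pair $(c,h)$ \emph{top-label calibrated} if
\[
P(Y=c(X)\mid c(X),h(X))=h(X).
\]
Their main theorem (Theorem 1 there) says that this can be achieved approximately, whatever $P$ is, by running histogram binning \citep{ze01} separately for each predicted label.

The difficulty in that theorem is that the calibration data is used twice. The points whose outcomes are averaged also help to decide where the bins lie. The existing proof has several layers. \citet[Lemma 1]{gr21} compute the conditional density of the scores between two order statistics. They then use the Markov property of order statistics to condition on all bin boundaries at once (their Lemma 2), pass from scores to labels, and obtain guarantees for binary calibration (their Theorems 3 and 4). Finally, \citet{gr22} apply the binary guarantees to each label, divide the failure probability among the labels, and recombine.

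We know of no simpler proof in the later literature. The group-wise guarantees of \citet{mang25} invoke the same Lemma 2. Other analyses avoid the double use of data, either by fixing the bins in advance \citep{abb24} or by learning them on a separate sample \citep{gpr20,vh26}. One can also use concentration uniformly over all intervals, as \citet{ross26} do for isotonic regression, but their bound has a $\log n$ factor that the marginal guarantee does not allow.

In Section~\ref{sec:holdout}, we replace the order-statistics theory by a hold-out argument for a single bin. In Section~\ref{sec:guarantees}, we state the resulting theorem, which contains that of \citet{gr22}, and obtain their class-wise theorem as a special case. Complete proofs are in Appendix~\ref{app:proofs}. Apart from elementary properties of conditional expectation, they assume only the inequalities of Jensen and Markov.

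\section{From histogram binning to sample splitting}
\label{sec:holdout}

\subsection{Formal algorithm}
\label{sec:algorithm}

We are given a classifier $c$ and an uncalibrated confidence $g:\mathcal X\to[0,1]$, both fixed and measurable. Usually they are the top label and top probability of a base model. The calibration points $(X_1,Y_1),\dots,(X_n,Y_n)$ and the test point $(X,Y)$ are i.i.d.\ from $P$. Put
\[
Z=\one{Y=c(X)},\qquad Z_i=\one{Y_i=c(X_i)}.
\]
\emph{Group $l$} is the set of indices $i$ with $c(X_i)=l$, and $n_l$ is its size.

Points are sorted by a score with randomly broken ties, such as $s=(g+\delta U)/(1+\delta)$. Here $\delta>0$ is tiny, and each point, including the test point, has its own independent $U\sim\mathrm{Unif}[0,1]$. We regard $U$ as part of the feature $X$. Then $s$ is a fixed function and $s(X)$ has no atoms, whatever the original distribution was. Nothing else about $s$ will be used.

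\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{classifier $c$, score $s$, calibration data, integer $k\ge2$, tolerance $\delta$}
\For{each label $l$ in the range of $c$}{
 Sort the scores in group $l$ as $S_{(1)}<\dots<S_{(n_l)}$, and set $S_{(0)}=-\infty$, $S_{(n_l+1)}=\infty$\;
 $B_l\gets\lfloor n_l/k\rfloor$, and $a_b\gets\lceil b(n_l+1)/B_l\rceil$ for $b=0,\dots,B_l$\;
 \For{each bin index $j=(l,b)$ with $b\in[B_l]$}{
  $R_j\gets\{x: c(x)=l,\ S_{(a_{b-1})}\le s(x)<S_{(a_b)}\}$\;
  $I_j\gets$ the indices in group $l$ with rank strictly between $a_{b-1}$ and $a_b$\;
  $\widehat\pi_j\gets$ the mean of $Z_i$ over $i\in I_j$\;
  $r_j\gets$ a number in $[0,1]$ with $|r_j-\widehat\pi_j|\le\delta$\label{line:output}\;
 }
}
\Return $(c,h)$, where $h(x)=r_j$ for $x\in R_j$\;
\caption{Top-label histogram binning \citep{gr22}}
\label{alg:hb}
\end{algorithm}

Algorithm~\ref{alg:hb} is the method of \citet{gr22} with its binary subroutine written out. In the original, line~\ref{line:output} is a random perturbation that makes the outputs distinct. We allow any rule there that does not look at the test point.

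The bins $R_j$ partition the feature space, and there are $\sum_l B_l\le n/k$ of them. Since $(n_l+1)/B_l\ge k$ and $k$ is an integer, $a_b\ge a_{b-1}+k$. So the number of points averaged in bin $j$ is
\begin{equation}
m_j:=|I_j|=a_b-a_{b-1}-1\ge k-1. \label{eq:size}
\end{equation}

\paragraph{The assumption on group sizes.} As in the original theorem, we assume that $n_l\ge k$ for each label $l$ in the range of $c$. The $n_l$ are random, so this is to be read conditionally, as it is in the original proof. \emph{Throughout, $\PP$ and $\E$ are conditional on arbitrary values of $c(X_1),\dots,c(X_n)$ that have positive probability and satisfy the assumption.} Thus the groups, the bin indices and the $m_j$ are fixed. The calibration points are independent, those in group $l$ have law $P(\,\cdot\mid c(X)=l)$, and the test point is independent of them with law $P$. Our bounds do not depend on the values fixed. By averaging, they also hold given only the counts $n_l$, or given only the event that all $n_l\ge k$.

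\subsection{Holding out one bin}

For a fixed set $R$ of features, define its mass and its accuracy by
\[
w(R)=P(X\in R),\qquad \pi(R)=P(Z=1\mid X\in R),
\]
with $\pi(R)=0$ if $w(R)=0$. Then $\widehat\pi_j$ is an estimate of the random quantity $\pi(R_j)$. Had $R_j$ been built from separate data, this estimate would be a binomial proportion. The following example shows why it is one anyway.

\begin{example}
Let $k=3$, and let a group have the nine scores $0.1,0.2,\dots,0.9$. The boundary ranks are $0,4,7,10$. The middle bin is $[0.4,0.7)$, and it averages the two points with scores $0.5$ and $0.6$. Delete these two points:
\[
0.1\quad 0.2\quad 0.3\quad 0.4\quad \underbrace{\hspace{2cm}}_{\text{the bin}}\quad 0.7\quad 0.8\quad 0.9.
\]
The bin can still be read off: it is the gap between the fourth and fifth remaining scores. Now redraw the two deleted points. They are again the points averaged in the middle bin exactly when each of them lands in this gap. So learning that the algorithm averaged these two points tells us that each lies in the bin, and nothing more about them. \qed
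\end{example}

\begin{lemma}[Hold-out lemma]
\label{lem:holdout}
For each bin index $j$, the conditional law of $m_j\widehat\pi_j$ given $R_j$ is $\mathrm{Binomial}(m_j,\pi(R_j))$.
\end{lemma}

Conditioning on $R_j$ means conditioning on its two endpoints. We will never need the joint law of several bins. The reason is that the chance $w(R_j)$ that the test point lands in a bin is a function of that bin alone.

\begin{remark}[Earlier forms of the idea]
The conclusion of Lemma~\ref{lem:holdout} is due to \citet{gr21}, who obtain it, conditionally on all boundaries, from their order-statistics lemmas. The plan of following it with Hoeffding's bound and a union bound is also theirs. \citet{cd14} use the analogous fact for nearest neighbors, which they justify by generating the boundary point first and the other points afterwards. Regions cut out by sample points go back at least to the statistically equivalent blocks of \citet{tukey47}. Our device of fixing an index set, using the independence of the other points, and summing over index sets is familiar from sample compression \citep{lw86}. \citet{cg08} use it, as we do, with events that partition the sample space, so that the sum loses nothing. The contribution here is to see that this device, applied to the interior of one bin, is enough for the whole calibration theorem.
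\end{remark}

\section{Distribution-free guarantees from the hold-out lemma}
\label{sec:guarantees}

\subsection{Top-label calibration}

Let $\F$ denote the calibration data together with any randomness used in line~\ref{line:output}, so that $h$ is fixed given $\F$. For each report $(l,r)$ that has positive probability given $\F$, define its miscalibration as
\[
\Delta(l,r)=\bigl|\PP(Y=l\mid \F,\ c(X)=l,\ h(X)=r)-r\bigr|.
\]
The miscalibration at the test point, the expected calibration error and the maximum calibration error are
\[
D=\Delta(c(X),h(X)),\qquad \ECE=\E[D\mid\F],\qquad \MCE=\max_{(l,r)}\Delta(l,r).
\]

\begin{definition}[\citealp{gr22}]
An algorithm is \emph{$(\varepsilon,\alpha)$-marginally} top-label calibrated if $\PP(D\le\varepsilon)\ge1-\alpha$ for all $P$. It is \emph{$(\varepsilon,\alpha)$-conditionally} top-label calibrated if $\PP(\MCE\le\varepsilon)\ge1-\alpha$ for all $P$.
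\end{definition}

\begin{theorem}
\label{thm:main}
Let $k\ge2$, $\delta>0$ and $\alpha\in(0,1)$, and suppose that $n_l\ge k$ for each $l$ in the range of $c$. Set
\begin{equation}
\varepsilon_1=\sqrt{\frac{\log(2/\alpha)}{2(k-1)}}+\delta,\qquad
\varepsilon_2=\sqrt{\frac{\log(2n/(k\alpha))}{2(k-1)}}+\delta. \label{eq:eps}
\end{equation}
For every distribution $P$, the output of Algorithm~\ref{alg:hb} satisfies:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\PP(D\le\varepsilon_1)\ge1-\alpha$ \ (marginal calibration);
\item $\PP(\MCE\le\varepsilon_2)\ge1-\alpha$ \ (conditional calibration);
\item $\PP(\ECE\le\varepsilon_1)\ge1-\alpha$;
\item $\E[\ECE]\le 1/\sqrt{4(k-1)}+\delta$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the first two claims of \citet[Theorem 1]{gr22}. Their third claim is (c) with $\varepsilon_2$ in place of $\varepsilon_1$, and it follows because $n\ge k$ gives $\varepsilon_1\le\varepsilon_2$. Their fourth claim is $\E[\ECE]\le\sqrt{1/(2k)}+\delta$, and it follows from (d) because $4(k-1)\ge2k$ for $k\ge2$.

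\begin{remark}[Equal outputs are harmless]
The earlier proof perturbs the outputs so that a report identifies a bin. Ours uses only that a bin identifies a report. If several bins share a report, their errors are averaged, and averaging preserves the moment bounds that we use. (\citet{klm19} use Jensen's inequality in the same way to show that coarsening a predictor cannot increase its calibration error.) One may therefore take $r_j=\widehat\pi_j$ in line~\ref{line:output}, and then (a)--(d) hold without the term $\delta$. Ties between \emph{scores} are still broken as in Section~\ref{sec:algorithm}.
\end{remark}

\subsection{Class-wise calibration}

Class-wise histogram binning starts from a base model $(g_1,\dots,g_L)$. For each $l$, it learns $h_l$ by binning all $n$ points according to $g_l$, with $k_l$ points per bin, and averaging $\one{Y_i=l}$. This is Algorithm~\ref{alg:hb} for the constant classifier $c\equiv l$. We therefore also recover \citet[Theorem 2]{gr22}, again with a smaller high-probability ECE bound. With the $h_l$ held fixed, write
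\[
\Delta_l(r)=|P(Y=l\mid h_l(X)=r)-r|,\qquad \CW=\frac1L\sum_{l=1}^L\E_X\bigl[\Delta_l(h_l(X))\bigr],
\]
where $r$ ranges over the values that $h_l(X)$ takes with positive probability.

\begin{corollary}
\label{cor:cw}
For each $l\in[L]$, let $2\le k_l\le n$ and $\alpha_l\in(0,1)$, and define $\varepsilon_{1,l},\varepsilon_{2,l}$ by \eqref{eq:eps} with $(k_l,\alpha_l)$ in place of $(k,\alpha)$. Then for every $P$ and every $l$,
\[
\PP\bigl(\Delta_l(h_l(X))\le\varepsilon_{1,l}\bigr)\ge1-\alpha_l,\qquad
\PP\bigl(\max_r\Delta_l(r)\le\varepsilon_{2,l}\bigr)\ge1-\alpha_l.
\]
Moreover, $\PP(\CW\le\max_l\varepsilon_{1,l})\ge1-\sum_l\alpha_l$ and $\E[\CW]\le\max_l 1/\sqrt{4(k_l-1)}+\delta$.
\end{corollary}

\section{Conclusion}

Histogram binning does not split its sample, but each bin comes with a split of its own: the points it averages, and the remaining points, which determine it. This observation gives all the top-label guarantees directly, with no distribution theory for order statistics and no intermediate binary theorem.

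\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2024)]{abb24}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

\bibitem[Campi and Garatti(2008)]{cg08}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19(3):1211--1230, 2008.

\bibitem[Chaudhuri and Dasgupta(2014)]{cd14}
K.~Chaudhuri and S.~Dasgupta.
Rates of convergence for nearest neighbor classification.
In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1407.0067.

\bibitem[Gupta et~al.(2020)]{gpr20}
C.~Gupta, A.~Podkopaev, and A.~Ramdas.
Distribution-free binary classification: prediction sets, confidence intervals and calibration.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.10564.

\bibitem[Gupta and Ramdas(2021)]{gr21}
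C.~Gupta and A.~Ramdas.
Distribution-free calibration guarantees for histogram binning without sample splitting.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2105.04656.

\bibitem[Gupta and Ramdas(2022)]{gr22}
C.~Gupta and A.~Ramdas.
Top-label calibration and multiclass-to-binary reductions.
In \emph{International Conference on Learning Representations}, 2022. arXiv:2107.08353.

\bibitem[Hoeffding(1963)]{hoef63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kumar et~al.(2019)]{klm19}
A.~Kumar, P.~Liang, and T.~Ma.
Verified uncertainty calibration.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1909.10155.

\bibitem[Littlestone and Warmuth(1986)]{lw86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
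Technical report, University of California, Santa Cruz, 1986.

\bibitem[Manggala et~al.(2024)]{mang25}
P.~Manggala, A.~Mastakouri, E.~Kirschbaum, S.~P. Kasiviswanathan, and A.~Ramdas.
QA-calibration of language model confidence scores. arXiv:2410.06615, 2024.

\bibitem[Rossellini et~al.(2026)]{ross26}
R.~Rossellini, R.~F. Barber, Z.~Ren, and J.~A. Soloff.
An analysis of binary isotonic regression: degrees of freedom and implications for calibration. arXiv:2607.27301, 2026.

\bibitem[Tukey(1947)]{tukey47}
J.~W. Tukey.
Non-parametric estimation II. Statistically equivalent blocks and tolerance regions---the continuous case.
\emph{Annals of Mathematical Statistics}, 18(4):529--539, 1947.

\bibitem[Viti and Holler(2026)]{vh26}
B.~Viti and M.~Holler.
Finite-sample calibration guarantees for binary segmentation. arXiv:2611.09120, 2026.

\bibitem[Zadrozny and Elkan(2001)]{ze01}
B.~Zadrozny and C.~Elkan.
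Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers.
In \emph{International Conference on Machine Learning}, 2001.

\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

Since $s(X)$ has no atoms, we may discard the null event that two calibration scores are equal.

\subsection{Proof of Lemma~\ref{lem:holdout}}

Let $j=(l,b)$, $a=a_{b-1}$ and $m=m_j$, so that $I_j$ consists of the indices with ranks $a+1,\dots,a+m$ in group $l$. Fix any set $H$ of $m$ indices in group $l$, and hold these points out. Sort the retained scores of the group as $T_{(1)}<\dots<T_{(n_l-m)}$, with $T_{(0)}=-\infty$ and $T_{(n_l-m+1)}=\infty$. The retained points determine the gap
\[
G_H=\{x:c(x)=l,\ T_{(a)}\le s(x)<T_{(a+1)}\}.
\]
We have
\begin{equation}
I_j=H\iff X_i\in G_H\text{ for all }i\in H,\qquad\text{and in that case } R_j=G_H. \label{eq:key}
\end{equation}
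Indeed, both sides say that the sorted group consists of $a$ retained points, then the $m$ held-out points, then the other retained points. In that case $S_{(a)}=T_{(a)}$ and $S_{(a+m+1)}=T_{(a+1)}$.

Condition on the retained points, and put $q=w(G_H)/P(c(X)=l)$ and $p=\pi(G_H)$. The held-out points are i.i.d.\ from $P(\,\cdot\mid c(X)=l)$. Each lands in $G_H$ with $Z_i=1$ with probability $qp$, and lands in $G_H$ with $Z_i=0$ with probability $q(1-p)$. Write $\beta_t(p)=\binom mt p^t(1-p)^{m-t}$ for $t=0,\dots,m$. By \eqref{eq:key},
\[
\PP(I_j=H,\ m\widehat\pi_j=t\mid\text{retained})
=q^m\beta_t(p)
=\PP(I_j=H\mid\text{retained})\,\beta_t(\pi(G_H)).
\]
Multiply by $f(G_H)$, where $f$ is any bounded measurable function of the endpoints, and take expectations. Since $G_H=R_j$ on the event $I_j=H$,
\[
\E\bigl[\one{I_j=H}\,f(R_j)\,\one{m\widehat\pi_j=t}\bigr]
=\E\bigl[\one{I_j=H}\,f(R_j)\,\beta_t(\pi(R_j))\bigr].
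\]
Exactly one $H$ equals $I_j$, so summing over $H$ removes the factor $\one{I_j=H}$ from both sides. As $f$ was arbitrary, $\PP(m\widehat\pi_j=t\mid R_j)=\beta_t(\pi(R_j))$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $e_j=|\widehat\pi_j-\pi(R_j)|$ be the error of bin $j$, and let $J$ be the index of the bin containing the test point. We first bound the three calibration errors by averages or maxima of the $e_j$, and then control those through moments.

\paragraph{Calibration errors and bin errors.} We have $\E[Z-h(X)\mid\F,J]=\pi(R_J)-r_J$, which is at most $e_J+\delta$ in absolute value. Given $\F$, the report $(c(X),h(X))$ is a function of $J$. The tower rule therefore gives
\begin{equation}
D=\bigl|\E[Z-h(X)\mid\F,c(X),h(X)]\bigr|\le\delta+\E[e_J\mid\F,c(X),h(X)]. \label{eq:D}
\end{equation}
Averaging and maximizing over the finitely many reports of positive probability yields
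\begin{equation}
\ECE\le\delta+\E[e_J\mid\F],\qquad \MCE\le\delta+\max_j e_j. \label{eq:ECE}
\end{equation}

\paragraph{Moments.} If $N\sim\mathrm{Binomial}(m,p)$ and $\xi=N/m-p$, then $\E\xi^2\le1/(4m)$ and $\E\exp(\lambda\xi)\le\exp(\lambda^2/(8m))$ for all real $\lambda$ \citep{hoef63}.\footnote{For completeness: $\log\E\exp(\lambda\xi)=m\psi(\lambda/m)$, where $\psi(u)=\log(1-p+p\mathrm{e}^u)-pu$. Here $\psi(0)=\psi'(0)=0$ and $\psi''(u)=\rho(1-\rho)\le1/4$, with $\rho=p\mathrm{e}^u/(1-p+p\mathrm{e}^u)$. Hence $\psi(u)\le u^2/8$.} Also $\exp(\lambda|\xi|)\le\exp(\lambda\xi)+\exp(-\lambda\xi)$. So Lemma~\ref{lem:holdout} and \eqref{eq:size} give
\begin{equation}
\E[e_j^2\mid R_j]\le\frac1{4(k-1)},\qquad
\E[\exp(\lambda e_j)\mid R_j]\le2\exp\Bigl(\frac{\lambda^2}{8(k-1)}\Bigr). \label{eq:moments}
\end{equation}
The test point is independent of $\F$, so $\PP(J=j\mid\F)=w(R_j)$, which is a function of $R_j$. Hence, for measurable $\varphi\ge0$,
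\[
\E\varphi(e_J)=\sum_j\E\bigl[w(R_j)\,\varphi(e_j)\bigr]
=\E\Bigl[\sum_j w(R_j)\,\E[\varphi(e_j)\mid R_j]\Bigr].
\]
Since $\sum_jw(R_j)=1$, the two bounds in \eqref{eq:moments} also hold for $\E e_J^2$ and $\E\exp(\lambda e_J)$. The first of these and \eqref{eq:ECE} give $\E[\ECE]\le\delta+\E e_J\le\delta+1/\sqrt{4(k-1)}$, which is (d).

\paragraph{Tails.} Let $W$ be one of the $e_j$, or any conditional expectation of $e_J$. Then $\E\exp(\lambda W)\le2\exp(\lambda^2/(8(k-1)))$, by \eqref{eq:moments} in the first case and by Jensen's inequality in the second. For $t>0$, Markov's inequality with $\lambda=4(k-1)t$ gives
\begin{equation}
\PP(W>t)\le2\exp\bigl(-2(k-1)t^2\bigr). \label{eq:tail}
\end{equation}
At $t=\varepsilon_1-\delta$ the right side equals $\alpha$. Taking $W$ to be the conditional expectation in \eqref{eq:D} proves (a), and taking the one in \eqref{eq:ECE} proves (c). At $t=\varepsilon_2-\delta$ the right side equals $k\alpha/n$. Taking $W=e_j$, a union bound over the at most $n/k$ bins gives $\PP(\max_je_j>\varepsilon_2-\delta)\le\alpha$. With \eqref{eq:ECE}, this proves (b). \qed

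\subsection{Proof of Corollary~\ref{cor:cw}}

For each $l$, apply Theorem~\ref{thm:main} with $c\equiv l$, $g=g_l$, $k=k_l$ and $\alpha=\alpha_l$. There is a single group, of size $n\ge k_l$, and conditioning on the predicted labels has no effect. Parts (a) and (b) are the first two claims. The $\CW$ is the mean of the $L$ resulting values of $\ECE$. So the third claim follows from (c) and a union bound over $l$, and the fourth follows from (d) and linearity of expectation. \qed

\end{document}
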